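# The best preconditioner for a split feasibility problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast the CQ algorithm can be made by the best fixed choice of its two projection metrics. For a finite-dimensional split feasibility problem with a nonempty bounded solution set, and stepsizes at most the reciprocal of the Lipschitz constant, we prove a gap theorem. Either no choice gives a contraction factor below one, or the infimum of the contraction factors is at most $(k/(k+2))^2$, where $k$ is the dimension of the image of the solution set. The second case occurs exactly when a linear error bound holds. The constant is best possible for every even $k$ and every $k\ge15$, even for polytopes and for asymptotic rates. Variable metrics escape this barrier: under a relative interior condition, a rank-two update gives R-superlinear convergence without smoothness.

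**MSC:** 47J25; 65K05; 90C25; 52A40

**Keywords:** split feasibility problem; preconditioning method; CQ algorithm; Löwner ellipsoid; error bound

## 1 Introduction

For a linear system of full column rank, preconditioning can remove the influence of the data entirely: the Landweber iteration becomes arbitrarily fast as the preconditioner $D$ approaches $(A^TA)^{-1}$. Preconditioned Landweber methods were studied in [1, 2]. Wang, Zhou and Zhou [3] carried the idea over to the general split feasibility problem, which asks for $x$ with
$$g(x)\in C,\qquad Ag(x)\in Q .$$
For $g=I$ this is the problem of Censor and Elfving [4]. The authors of [3] run Byrne's CQ algorithm [5] with one metric for the projection onto $C$ and another for the projection onto $Q$, and they keep $DA^TA\approx I$ as the ideal.

With convex sets there is a second cause of slow convergence, namely the angles at which the sets meet. These angles vary along the solution set, and a fixed pair of metrics must serve all of them at once. This suggests our question: *what can the best fixed preconditioner achieve?*

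Throughout, $C\subset\mathbb R^N$ and $Q\subset\mathbb R^M$ are closed and convex, $A$ is an $M\times N$ matrix, and $\Gamma=C\cap A^{-1}(Q)$ is nonempty. The iteration in [3] determines $g(x_{n+1})$ from $g(x_n)$ alone. We therefore study that sequence and take $g=I$. Rates pass to the original variables when $g$ has a Lipschitz inverse on $C$.

For symmetric positive definite $G$ and $W$, consider
$$x_{n+1}=Tx_n,\qquad Tx=P_C^G\big[x-G^{-1}A^TW(I-P_Q^W)Ax\big],\tag{1.1}$$
where a superscript indicates the metric of a projection. In the notation of [3], $G^{-1}=D$, and $W$ is $\tilde D$ multiplied by the stepsize. Unlike [3], we keep the weight $W$ in the direction, so that (1.1) is the projected gradient method for $\frac12\operatorname{dist}_W(Ax,Q)^2$, and we impose no commutation relation. The two schemes agree when $\tilde D=I$, as in the experiments of [3].

We call $(G,W)$ *admissible* if $A^TWA\preceq G$. This is the usual condition that the stepsize be at most the reciprocal of the Lipschitz constant.

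Earlier work gives linear convergence under an error bound, at a rate that depends on the constant in the bound [6, 7]. Optimal relaxation parameters are known for two subspaces in a given metric [8]. Optimal metrics have been studied for matrices [9] and for smooth strongly convex problems [10], and rescaling is a familiar device in linear programming [11]. When $A=I$ and $C\cap Q$ is a convex body, John's theorem [12] and standard regularity estimates already give some rate depending only on $N$. To our knowledge, neither the optimal rate nor a bound for general $A$ and degenerate intersections has been determined.

Suppose that $\Gamma$ is bounded, and let $k=\dim A(\Gamma)$. We show that if any admissible pair contracts the distance to $\Gamma$, then admissible pairs attain every contraction factor greater than
$$\Big(\frac{k}{k+2}\Big)^2 .$$
The bound does not involve $N$, $M$, the conditioning of $A$ or the error bound constant. The case $k=0$ contains the ideal preconditioning of linear systems. We prove that the bound is sharp except possibly for $k=1,3,\dots,13$.

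We also show that the barrier comes from fixing the metrics. If $A(\operatorname{ri}C)\cap\operatorname{ri}Q\neq\emptyset$, an explicit variable metric rule converges R-superlinearly. Other superlinear projection methods store supporting hyperplanes and impose conditions on normal cones [13], or assume smooth boundaries [14]; see also [15]. Our rule needs neither.

Section 2 collects four propositions. Section 3 treats fixed preconditioners, sharpness and variable metrics. Section 4 contains examples, and Section 5 concludes.

## 2 Preliminaries

We write $\langle x,y\rangle_G=\langle x,Gy\rangle$ and use $\|\cdot\|_G$, $\operatorname{dist}_G$ and $P^G$ accordingly. The normal cone of $X$ at $p$ is $\mathcal N_X(p)$. The *contraction factor* and the *asymptotic rate* of (1.1) are
$$q(G,W)=\sup_{x\in C\setminus\Gamma}\frac{\operatorname{dist}_G(Tx,\Gamma)}{\operatorname{dist}_G(x,\Gamma)},\qquad r(G,W)=\sup_{x\in C}\limsup_{n\to\infty}\operatorname{dist}(T^nx,\Gamma)^{1/n},$$
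with $q=0$ if $C=\Gamma$. Clearly $r\le q$, and $r$ does not depend on the norm used to measure distance.

Put $d=M+N$, $Bx=(Ax,x)$ and $\Pi(y,x)=y$, and let
$$X=B(C),\qquad Y=Q\times\mathbb R^N,\qquad K=X\cap Y=B(\Gamma).$$

**Proposition 2.1** *Let $H$ be a symmetric positive definite $d\times d$ matrix. Then*
$$G=B^THB,\qquad W=(\Pi H^{-1}\Pi^T)^{-1}$$
*form an admissible pair, $\|Bx\|_H=\|x\|_G$, and $P_X^HP_Y^HBx=BTx$.*

*Proof* The norm identity is immediate. The matrix $H^{-1/2}\Pi^TW\Pi H^{-1/2}$ is an orthogonal projector. Hence $\Pi^TW\Pi\preceq H$, and so $A^TWA\preceq G$.

Put $s=W(I-P_Q^W)Ax$ and $y=Bx-H^{-1}\Pi^Ts$. Then $\Pi y=P_Q^WAx$ and $H(Bx-y)=\Pi^Ts\in\mathcal N_Y(y)$, so $y=P_Y^HBx$. Finally,
$$\|Bx'-y\|_H^2=\|x'-x\|_G^2+2\langle x'-x,A^Ts\rangle+\text{const},$$
and the minimizer of this expression over $x'\in C$ is $Tx$. □

The Löwner ellipsoid of a convex body is the ellipsoid of least volume containing it. We use John's theorem [12] in the following form. If the Löwner ellipsoid of $Z\subset\mathbb R^k$ is the unit ball centred at $0$, then some random point $y$ of $Z$ satisfies $\mathbb Ey=0$ and $\mathbb Eyy^T=I/k$.

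**Proposition 2.2** *Let the Löwner ellipsoid of a convex body $Z\subset\mathbb R^k$ be a ball of radius one. Let $p\in Z$ and $\delta\ge0$, and suppose that $\langle u,y-p\rangle\le\delta$ and $\langle v,y-p\rangle\le0$ for all $y\in Z$. Then*
$$\langle u,v\rangle\ge-\frac{k}{k+2}\|u\|\|v\|-2\delta\|v\| .$$

*Proof* The case $k=0$ is trivial. Otherwise, centre the ball at $0$. John's theorem gives
$$0\le\mathbb E\big[(\langle u,p-y\rangle+\delta)\langle v,p-y\rangle\big]=\langle u,p\rangle\langle v,p\rangle+\frac{\langle u,v\rangle}{k}+\delta\langle v,p\rangle .$$
The eigenvalues of $\frac12(uv^T+vu^T)$ are at most $\frac12(\|u\|\|v\|+\langle u,v\rangle)\ge0$, and $\|p\|\le1$. Therefore
$$\Big(\frac12+\frac1k\Big)\langle u,v\rangle\ge-\frac12\|u\|\|v\|-\delta\|v\| ,$$
which implies the claim. □

**Proposition 2.3** *Let $U,V$ be closed convex cones in a finite-dimensional space with $U\cap V=\{0\}$, and let $\eta>0$. There is an inner product in which $\langle x,y\rangle\le\eta\|x\|\|y\|$ for all $x\in U$, $y\in V$.*

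*Proof* The cone $Z=U-V$ is closed because $U\cap V=\{0\}$. Take $\phi$ in the relative interior of its dual cone. Then $\phi\ge0$ on $Z$, and $Z\cap\ker\phi=Z\cap(-Z)$. In particular, $\phi\ge0$ on $U$ and $\phi\le0$ on $V$.

If $x\in U$ and $\phi(x)=0$, then $-x=x'-y'$ with $x'\in U$, $y'\in V$. Thus $x+x'=y'\in U\cap V$, and $-x=x'\in U$. So $U\cap\ker\phi$ lies in the subspace $L_U=U\cap(-U)$. Likewise, $V\cap\ker\phi\subset L_V=V\cap(-V)$.

Choose an inner product with $L_U\perp L_V$, and set $\langle x,y\rangle_j=\langle x,y\rangle+j\phi(x)\phi(y)$. If the claim fails for every $j\in\mathbb N$, there are $x_j\in U$ and $y_j\in V$, of unit length in the $j$th norm, with
$$\eta<\langle x_j,y_j\rangle_j\le\langle x_j,y_j\rangle .$$
These sequences are bounded, and $\phi(x_j),\phi(y_j)\to0$. A subsequence yields $x\in L_U$ and $y\in L_V$ with $\langle x,y\rangle\ge\eta$, a contradiction. □

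**Proposition 2.4** *Let $A=I$, $W\preceq\omega G$ and $D=G^{-1}$. Suppose that near $p$ the sets $C$ and $Q$ coincide with $\{x:\langle u,x-p\rangle\le0\}$ and $\{x:\langle v,x-p\rangle\le0\}$, respectively. If*
$$c=-\frac{\langle u,v\rangle_D}{\|u\|_D\|v\|_D}\in(0,1),$$
*then $r(G,W)\ge1-\omega(1-c^2)$.*

*Proof* We may assume that $\|u\|_D=\|v\|_D=1$ and $\omega(1-c^2)<1$. Put $\theta=\|v\|_{W^{-1}}^{-2}\le\omega$, and let $x=p+sD(v+cu)$ with $s>0$ small. Then $\langle u,x-p\rangle=0$ and $\langle v,x-p\rangle=s(1-c^2)$.

Both projections in (1.1) are projections onto the half-spaces. The gradient step subtracts $s\theta(1-c^2)Dv$, and the projection onto $C$ then subtracts $s\theta(1-c^2)c\,Du$. Hence
$$Tx-p=\sigma(x-p),\qquad\sigma=1-\theta(1-c^2)\in(0,1).$$
Iterating gives $\operatorname{dist}(T^nx,\Gamma)\ge s(1-c^2)\sigma^n/\|v\|$. □

## 3 Main results

### 3.1 The best fixed preconditioner

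**Algorithm 3.1** Fix an admissible pair $(G,W)$ and $x_0\in C$, and iterate (1.1).

**Theorem 3.1** *Suppose that $\Gamma$ is nonempty and bounded, and let $k=\dim A(\Gamma)$. The following are equivalent:*

(a) *there is $\kappa_0$ such that $\operatorname{dist}(x,\Gamma)\le\kappa_0\operatorname{dist}(Ax,Q)$ for all $x\in C$;*

(b) *$q(G,W)<1$ for some admissible pair;*

(c) *the infimum of $q(G,W)$ over admissible pairs is at most $(k/(k+2))^2$.*

*Proof* Clearly (c) implies (b). If (b) holds, then for $x\in C$,
$$(1-q)\operatorname{dist}_G(x,\Gamma)\le\|x-Tx\|_G\le\|G^{-1}A^TW(I-P_Q^W)Ax\|_G .$$
The right side is at most a constant times $\operatorname{dist}(Ax,Q)$, which gives (a).

Assume (a), put $c=k/(k+2)$, and fix $\eta\in(0,1)$. Apply (a) at the point of $X$ nearest to $z$, and use equivalence of norms. This shows that for every inner product on $\mathbb R^d$ there is $\kappa$ with
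$$\operatorname{dist}(z,K)\le\kappa\big(\operatorname{dist}(z,X)+\operatorname{dist}(z,Y)\big),\qquad z\in\mathbb R^d.\tag{3.1}$$
Both sides are convex and vanish on $K$. Comparing their subdifferentials at $p\in K$, we see that every $w\in\mathcal N_K(p)$ can be written as
$$w=u+v,\qquad u\in\mathcal N_X(p),\quad v\in\mathcal N_Y(p),\quad\|u\|,\|v\|\le\kappa\|w\|.\tag{3.2}$$

*Step 1: construction of the metric.* Translate $X$ and $Y$ together so that $0\in\operatorname{ri}K$. Let $L=\operatorname{span}K$ and $F_0=L\cap\ker\Pi$. Choose complements with
$$L=F_0\oplus F_1,\qquad\mathbb R^d=L\oplus F_2,$$
and write $z=z_0+z_1+z_2$ accordingly. Then $\dim F_1=k$, $Y+F_0=Y$, and $K_1=\{p_1:p\in K\}$ is a convex body in $F_1$.

Let $U$ and $V$ be the closed cones generated by $\{z_2:z\in X\}$ and $\{y_2:y\in Y\}$. For $z\in X$ and small $\lambda>0$,
$$\lambda z_2=\lambda z+(1-\lambda)p\in X,\qquad\text{since }p=-\frac{\lambda(z_0+z_1)}{1-\lambda}\in K.$$
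The same holds for $Y$. By (3.1), scaling and closure, $\operatorname{dist}(x,L)\le\kappa\|x-y\|$ for all $x\in U$, $y\in V$. Hence $U\cap V\subset L\cap F_2=\{0\}$.

Now choose a reference inner product as follows. The spaces $F_0,F_1,F_2$ are mutually orthogonal. On $F_1$ the Löwner ellipsoid of $K_1$ is a ball of radius one. On $F_2$ we use Proposition 2.3 for $U$ and $V$. The last choice gives
$$(1-\eta^2)\max\{\|z_2\|^2,\|y_2\|^2\}\le\|z_2-y_2\|^2,\qquad z\in X,\ y\in Y.\tag{3.3}$$
For the rest of the proof, normal cones, $\kappa$ and $R=\operatorname{diam}K$ refer to this inner product. For $t\in(0,1)$ define
$$\|z\|_H^2=t^2\|z_0\|^2+\|z_1\|^2+t^{-2}\|z_2\|^2 .$$

*Step 2: an error bound in this metric.* Let $z\in X$ and $y\in Y$, and let $\xi$ be either of them. Put $p=P_K^H\xi$ and
$$w=t^2(\xi_0-p_0)+(\xi_1-p_1),\qquad\delta^2=\langle w,\xi-p\rangle=t^{-2}\|w_0\|^2+\|w_1\|^2 .$$
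Then $w\in\mathcal N_K(p)$, $\|w\|\le\delta$, and
$$\operatorname{dist}_H(\xi,K)^2=\delta^2+t^{-2}\|\xi_2\|^2.\tag{3.4}$$

Split $w=u+v$ as in (3.2). Since $Y+F_0=Y$, we have $v_0=0$, and so $\|u_0\|=\|w_0\|\le t\delta$. Thus, for every $p'\in K$,
$$\langle u_1,p'_1-p_1\rangle\le Rt\delta,\qquad\langle v_1,p_1'-p_1\rangle\le0 .$$
Proposition 2.2 gives $\langle u_1,v_1\rangle\ge-c\|u_1\|\|v_1\|-2\kappa Rt\delta^2$. Consequently,
$$\delta^2=t^{-2}\|u_0\|^2+\|u_1+v_1\|^2\ge t^{-2}\|u_0\|^2+(1-c^2)\max\{\|u_1\|^2,\|v_1\|^2\}-4\kappa Rt\delta^2 .$$
With $\beta^2=(1+4\kappa Rt)/(1-c^2)$, this yields
$$t^{-2}\|u_0\|^2+\|u_1\|^2\le\beta^2\delta^2,\qquad\|v_1\|^2\le\beta^2\delta^2.\tag{3.5}$$

We have $\langle u,z-p\rangle\le0$ and $\langle v,y-p\rangle\le0$. Put $h=z-y$. It follows that $\delta^2\le\langle v,h\rangle$ if $\xi=z$, and $\delta^2\le-\langle u,h\rangle$ if $\xi=y$. In both cases, (3.2), (3.5) and the Cauchy–Schwarz inequality give
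$$\delta\le\beta\|h_0+h_1\|_H+\kappa\|h_2\|\le\beta\|h_0+h_1\|_H+\kappa t\|h\|_H .$$
Combining this with (3.3) and (3.4), we obtain
$$\operatorname{dist}_H(\xi,K)\le\theta\|z-y\|_H,\qquad\theta=\max\{\beta,(1-\eta^2)^{-1/2}\}+\kappa t.\tag{3.6}$$

*Step 3: contraction.* For $z\in X$, the projection inequality and (3.6) give
$$\operatorname{dist}_H(P_Y^Hz,K)^2\le\operatorname{dist}_H(z,K)^2-\|z-P_Y^Hz\|_H^2\le(1-\theta^{-2})\operatorname{dist}_H(z,K)^2 .$$
The same holds with $X$ and $Y$ exchanged. By Proposition 2.1, the pair associated with $H$ satisfies $q\le1-\theta^{-2}$. Letting first $t\to0$ and then $\eta\to0$, we get $1-\theta^{-2}\to c^2$. □

**Corollary 3.1** *Let $\Gamma$ be nonempty and bounded. Suppose that $C$ and $Q$ are polyhedral, or that $A(\operatorname{ri}C)\cap\operatorname{ri}Q\ne\emptyset$. Then, for some admissible pair and every $x_0\in C$,*
$$\operatorname{dist}_G(x_n,\Gamma)\le e^{-4n/(k+2)}\operatorname{dist}_G(x_0,\Gamma).$$

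*Proof* Two closed convex sets with a common point satisfy (3.1) on bounded sets if they are polyhedral or their relative interiors meet [16]. Applied to $X$ and $Y$, this gives the inequality in (a) when $\operatorname{dist}(x,\Gamma)\le1$. For any other $x\in C$, apply it to the point of $[P_\Gamma x,x]$ at distance one from $\Gamma$, and use the convexity of $\operatorname{dist}(A\,\cdot,Q)$. Finally, $(k/(k+2))^2<e^{-4/(k+2)}$. □

### 3.2 Sharpness of the constant

The lower bound also covers stepsizes up to twice the admissible ones.

**Theorem 3.2** *Let $k\ge2$ be even, or let $k\ge15$, and let $\varepsilon>0$. There are polytopes $C,Q\subset\mathbb R^k$, both containing $0$ in their interiors, with the following property for $A=I$. Whenever $0<\omega\le2$ and $W\preceq\omega G$,*
$$r(G,W)\ge1-\omega\Big(1-\Big(\frac k{k+2}\Big)^2\Big)-\varepsilon .$$
*In particular, every admissible pair has $r(G,W)\ge(k/(k+2))^2-\varepsilon$.*

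*Proof* Put $\nu=k+1$. In Steps 2 and 3 we construct a vector $o\in\mathbb R^\nu$ with $\|o\|^2=\nu$ and a finitely valued random pair $(a,b)\in\mathbb R^\nu\times\mathbb R^\nu$ such that:

(i) $\|a\|=1$, $\langle o,a\rangle=1$ and $\mathbb Eaa^T=I/\nu$;

(ii) $\langle o,b\rangle=0$ and $\mathbb Ebb^T=I-oo^T/\nu$;

(iii) $|\langle b,a'\rangle|\le1-\langle a,a'\rangle$ for any two values $(a,b)$, $(a',b')$;

(iv) for each value of $a$, either only one $b$ occurs with it, or some unit vector $w$ is orthogonal to $o$, to $a$ and to every $b$ occurring with it.

*Step 1: these properties suffice.* Identify $o^\perp$ with $\mathbb R^k$, and put
$$p=\sqrt{\nu/k}\,(a-o/\nu),\qquad h=\sqrt{\nu/k}\,b .$$
Since $\mathbb Ea=\mathbb Eaa^To=o/\nu$, we get
$$\|p\|=1,\qquad\mathbb Epp^T=I/k,\qquad\mathbb Ehh^T=\nu I/k,\qquad|\langle h,p'\rangle|\le1-\langle p,p'\rangle .$$
In particular, $h\perp p$.

Fix $\lambda<1$ close to one. Whenever several values of the pair share the same $p$, replace $p$ in them by $p\cos\varphi+w\sin\varphi$, with $w$ from (iv) and distinct small angles $\varphi$. We obtain pairs $(p_i,h_i)$ with probabilities $\mu_i$, where the $p_i$ are distinct unit vectors, such that
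$$h_i\perp p_i,\qquad\lambda|\langle h_i,p_j\rangle|<1-\langle p_i,p_j\rangle\quad(j\ne i).\tag{3.7}$$
Indeed, the left side of the inequality is zero when $i$ and $j$ come from the same $p$. Otherwise the inequality was strict before the perturbation. For small angles we also have
$$\sum_i\mu_ip_ip_i^T\preceq\tau\lambda^2\sum_i\mu_ih_ih_i^T,\qquad\tau=\frac1{\lambda^4\nu}<1.\tag{3.8}$$

Set $u_i=p_i+\lambda h_i$ and $v_i=p_i-\lambda h_i$, and define
$$C=\{x\in[-2,2]^k:\langle u_i,x\rangle\le1\ \forall i\},\qquad Q=\{x\in[-2,2]^k:\langle v_i,x\rangle\le1\ \forall i\}.$$
By (3.7), each $p_i$ lies in both sets, and only the $i$th constraint of each set is active there.

Given $G$, let $D=G^{-1}$. Pairing (3.8) with $D$ gives an index $i$ with $\|p_i\|_D^2\le\tau\|\lambda h_i\|_D^2$. The vectors $u_i$ and $v_i$ are linearly independent, so
$$1>-\frac{\langle u_i,v_i\rangle_D}{\|u_i\|_D\|v_i\|_D}\ge\frac{\|\lambda h_i\|_D^2-\|p_i\|_D^2}{\|\lambda h_i\|_D^2+\|p_i\|_D^2}\ge\frac{1-\tau}{1+\tau}.$$
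The last expression does not depend on $G$ and tends to $k/(k+2)$ as $\lambda\to1$. Proposition 2.4 now gives the conclusion.

*Step 2: even $k$.* Index the standard basis by $\mathbb Z_\nu$, and let $o=\sum_ie_i$. Choose $i$ uniformly and put
$$a=e_i,\qquad b=\sum_{j=1}^{k/2}s_j(e_{i+j}-e_{i-j}),$$
with independent uniform signs $s_j$. For $k=2$, take $s_1=1$ instead.

Properties (i) and (iii) are clear, and $b\perp o$. Since $\nu$ is odd, each pair $\{l,l'\}\subset\mathbb Z_\nu$ has exactly one midpoint. Hence
$$\mathbb Ebb^T=\frac1\nu\sum_{\{l,l'\}}(e_l-e_{l'})(e_l-e_{l'})^T=I-\frac{oo^T}\nu .$$
For $k\ge4$, property (iv) holds with $w=(e_{i+1}+e_{i-1}-e_{i+2}-e_{i-2})/2$. For $k=2$, only one $b$ occurs with each $a$.

*Step 3: odd $k\ge15$.* Here $m=\nu-9$ is odd and at least $7$. Use an orthonormal basis consisting of $e_1,\dots,e_m$ and three blocks $\{f_{l0},f_{l1},f_{l2}\}$, $l=1,2,3$. Put
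$$o=\sum_je_j+\sqrt3\sum_lf_{l0}.$$
Let $a$ equal each $e_i$ with probability $1/\nu$, and each $(f_{l0}\pm f_{l1}\pm f_{l2})/\sqrt3$ with probability $3/(4\nu)$. Then (i) holds.

The vector $b$ has the following form.

- Its coordinates $s_j=\langle b,e_j\rangle$ are $\pm1$, except that $s_i=0$ if $a=e_i$.
- In a block $l$ containing $a$, its component is $\pm(\sqrt3f_{l0}-a)$.
- In any other block $l$, its component is either $\pm\sqrt3f_{l0}$, and we call the block *whole*, or one of $\pm\sqrt3f_{l1}$, $\pm\sqrt3f_{l2}$, and we call the block *split*.

Every such $b$ satisfies (iii) with equality. The number $\sigma_l=\langle b,f_{l0}\rangle/\sqrt3$ is $\pm2/3$ for the block containing $a$, $\pm1$ for a whole block, and $0$ for a split block.

We now specify the law of $b$ given $a$.

- Let $a=e_i$. With probability $(m-7)/(2m)$, two uniformly chosen blocks are whole, with independent uniform signs, and the third is split. Otherwise all three are split.
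- Let $a$ lie in block $l$. The sign of $\sigma_l$ is uniform. One of the other two blocks, chosen uniformly, is whole, and its sign is opposite to that of $\sigma_l$ with probability $3/4$. The remaining block is split.

Next choose $(s_j)$ uniformly subject to
$$\sum_js_j=-3\sum_l\sigma_l,\tag{3.9}$$
which says that $b\perp o$. This is possible. In the first case the right side is $0$ or $\pm6$, and there are $m-1\ge6$ signs, an even number. In the second case it is $\pm1$ or $\pm5$, and there are $m\geq7$ signs, an odd number.

Split blocks receive independent uniform signs. A fair coin chooses between $f_{l1}$ and $f_{l2}$, with two exceptions:

- If $a=e_i$ with $i<m$, block 1 uses $f_{11}$ for odd $i$ and $f_{12}$ for even $i$.
- Block 2 uses $f_{21}$ if $a=e_{m-1}$, and $f_{22}$ if $a=e_m$.

Thus, for each $a=e_i$, some $f_{lj}$ with $j\ne0$ is never used, and it serves as $w$ in (iv). If $a$ lies in block $l$, take $w$ in that block orthogonal to $f_{l0}$ and $a$.

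It remains to compute $\mathbb Ebb^T$. For $l\neq l'$,
$$\nu\,\mathbb E\sigma_l^2=\frac{m-7}2\cdot\frac23+3\cdot\frac49+6\cdot\frac12=\frac\nu3-1,\qquad\nu\,\mathbb E\sigma_l\sigma_{l'}=6\cdot\frac12\cdot\frac23\cdot\Big(-\frac12\Big)=-1 .$$
Also $\mathbb Es_j^2=1-1/\nu$. The law of $(s,\sigma)$ is invariant under permutations of the $s_j$. Multiplying (3.9) by $\sigma_l$, and then by $s_j$, therefore gives
$$\mathbb Es_j\sigma_l=-1/\nu,\qquad\mathbb Es_js_{j'}=-1/\nu\quad(j\ne j').$$

The law of $b$ is invariant under a change of sign of any one coordinate along $f_{l1}$ or $f_{l2}$. So each of these coordinates is uncorrelated with all the others. The two in block $l$ have equal second moments, because the exceptions above are balanced. The component of $b$ in that block has mean square $3-3/\nu$, of which $f_{l0}$ accounts for $1-3/\nu$. Hence both second moments equal one. We have now found every entry of $\mathbb Ebb^T$, and (ii) holds. □

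**Corollary 3.2** *Let $\rho_k$ be the supremum, over all problems with $\Gamma$ bounded, $\dim A(\Gamma)=k$ and the error bound* (a), *of the infimum of $q(G,W)$ over admissible pairs. Then*
$$\rho_k=\Big(\frac k{k+2}\Big)^2\qquad\text{if $k$ is even or $k\ge15$.}$$
*For the remaining $k$,*
$$\Big(\frac{k-1}{k+1}\Big)^2\le\rho_k\le\Big(\frac k{k+2}\Big)^2.$$
*The same statements hold with $r$ in place of $q$.*

*Proof* Combine Theorems 3.1 and 3.2. The polytopes satisfy (a), as shown in the proof of Corollary 3.1. For odd $3\le k\le13$, take the product of the polytopes in dimension $k-1$ with $[-1,1]$. Relations (3.7) and (3.8) persist when a zero coordinate is appended, so Step 1 still applies. □

### 3.3 A variable preconditioner

The metric in Theorem 3.1 is built from the unknown solution set. The next algorithm uses only the projections it has computed. By Proposition 2.1, each of its iterations is a step (1.1) with an admissible pair $(G_n,W_n)$.

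**Algorithm 3.2** Choose $x_0\in C$, and put $z_0=Bx_0$, $H_0=I$ and $\epsilon_n=1/(n+2)$. At iteration $n$, compute
$$y_n=P_Y^{H_n}z_n,\qquad z_{n+1}=Bx_{n+1}=P_X^{H_n}y_n .$$
Stop if $z_{n+1}=y_n$, in which case $x_{n+1}\in\Gamma$. Otherwise also $y_n\neq z_n$, and we set
$$u=\frac{H_n(y_n-z_{n+1})}{\|y_n-z_{n+1}\|_{H_n}},\qquad v=\frac{H_n(z_n-y_n)}{\|z_n-y_n\|_{H_n}},\qquad c_n=-\langle u,H_n^{-1}v\rangle,$$
$$H_{n+1}=H_n-t_n\big[uv^T+vu^T+\epsilon_n(uu^T+vv^T)\big],\qquad t_n=\frac{\max\{c_n-\epsilon_n,0\}}{(1-\epsilon_n^2)(1-c_n^2)} .$$

With $\epsilon_n=0$, the update would make two obtuse normals orthogonal. That idea comes from Stetsyuk's space transformations for subgradient methods [17]. The slack $\epsilon_n$ lets us treat solution sets without interior. The proof adapts the trace and determinant estimates of quasi-Newton theory [18, 19].

**Theorem 3.3** *Suppose that $A(\operatorname{ri}C)\cap\operatorname{ri}Q\ne\emptyset$. Then Algorithm 3.2 is well defined. Either it stops at a solution, or $x_n$ converges to some $x^*\in\Gamma$ and, for all sufficiently large $n$,*
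$$\|x_n-x^*\|\le\Big(\frac{9(M+N)\log n}{n}\Big)^{n/2}.$$

*Proof* Translate so that $0\in\operatorname{ri}X\cap\operatorname{ri}Y$. Put $\ell_n=\|z_n-y_n\|_{H_n}$ and $\ell_n'=\|y_n-z_{n+1}\|_{H_n}$.

*Step 1: one iteration.* We have $u\in\mathcal N_X(z_{n+1})$ and $v\in\mathcal N_Y(y_n)$. The inequality $\langle u,z_n-z_{n+1}\rangle\le0$ reads $\ell_n'\le c_n\ell_n$, so $c_n>0$. Moreover,
$$\alpha:=\langle u,z_{n+1}\rangle=\sup_{z\in X}\langle u,z\rangle\ge0,\qquad\beta:=\langle v,z_{n+1}\rangle=\sup_{y\in Y}\langle v,y\rangle+c_n\ell_n'>0.\tag{3.10}$$
Thus $u\ne-v$, and $c_n<1$.

Let $b_n=\max\{c_n-\epsilon_n,0\}/(1-\epsilon_nc_n)\in[0,1)$. Direct substitution shows that $H_n^{-1}H_{n+1}$ has the eigenvectors $H_n^{-1}(u\pm v)$, with eigenvalues $1/(1\pm b_n)$. Its other eigenvalues equal one. So $H_{n+1}$ is positive definite, and
$$\det H_{n+1}=\frac{\det H_n}{1-b_n^2},\qquad\ell_{n+1}\le\|z_{n+1}-y_n\|_{H_{n+1}}\le\frac{c_n\ell_n}{\sqrt{1-b_n}}.\tag{3.11}$$

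*Step 2: the metrics grow at most polynomially.* Let $L=\operatorname{span}X+\operatorname{span}Y$. By induction, $u,v\in L$, and $H_n$ preserves $L$ and is the identity on $L^\perp$.

Choose a basis $(f_i)_{i\in J\cup J'}$ of $L$, with $J$ and $J'$ disjoint, such that $f_i\in\operatorname{span}X$ for $i\in J$ and $f_i\in\operatorname{span}Y$ for $i\in J'$. Scale it so that $\sum_{i\in J}\xi_if_i\in X$ and $\sum_{i\in J'}\xi_if_i\in Y$ whenever $\|\xi\|\le1$. Put $F=\sum_if_if_i^T$. By (3.10),
$$\sum_{i\in J}\langle u,f_i\rangle^2\le\alpha^2,\qquad\sum_{i\in J'}\langle v,f_i\rangle^2\le\beta^2,$$
and hence $|\langle u,Fv\rangle|\le\alpha\|v\|_F+\beta\|u\|_F$.

Consider
$$\Psi_n=\|z_n\|_{H_n}^2+\epsilon_n^2\sum_i\|f_i\|_{H_n}^2 .$$
Replacing $z_n$ by $z_{n+1}$ does not increase this quantity, because $0\in K$. Write $\epsilon=\epsilon_n$. Replacing $H_n$ by $H_{n+1}$ then subtracts $t_n$ times
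$$2\alpha\beta+\epsilon(\alpha^2+\beta^2)+2\epsilon^2\langle u,Fv\rangle+\epsilon^3(\|u\|_F^2+\|v\|_F^2)\ge\epsilon(\alpha-\epsilon\|v\|_F)^2+\epsilon(\beta-\epsilon\|u\|_F)^2\ge0 .$$
Since $\epsilon_{n+1}<\epsilon_n$, we conclude that $\Psi_{n+1}\le\Psi_n$. Consequently, for some constant $\Lambda\ge1$,
$$\lambda_{\max}(H_n)\le\Lambda_n:=\Lambda(n+2)^2 .$$

*Step 3: the rate.* Let $\Delta_n=\log\det H_n\le d\log\Lambda_n$. By (3.11),
$$\sum_{j<n}b_j^2\le\Delta_n,\qquad\prod_{j<n}(1-b_j)^{-1}\le2^ne^{\Delta_n}.$$
Since $c_j\le b_j+\epsilon_j$ and $\sum_j\epsilon_j^2<1$, we have $\sum_{j<n}c_j^2\le2(\Delta_n+1)$. The arithmetic–geometric mean inequality and (3.11) give
$$\ell_n^2\le e^{\Delta_n}\Big(\frac{4(\Delta_n+1)}n\Big)^n\ell_0^2 .$$
Now $\lambda_{\min}(H_n)\ge e^{\Delta_n}\Lambda_n^{1-d}$. Also $\|z_{n+1}-z_n\|_{H_n}\le\ell_n$, by nonexpansiveness of $P_X^{H_n}$. Therefore
$$\max\{\|z_{n+1}-z_n\|,\|z_n-y_n\|\}\le\Lambda_n^{(d-1)/2}\Big(\frac{4(d\log\Lambda_n+1)}n\Big)^{n/2}\ell_0 .$$
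Hence $z_n$ and $y_n$ converge to a common point of $K$. Since $4(d\log\Lambda_n+1)=8d\log n+O(1)$ and $\Lambda_n^{1/n}\to1$, summing the tail gives the stated bound. □

## 4 Examples

**Example 4.1** The test problem in [3] has $N=10$, $M=20$, a matrix $A$ with positive entries, and
$$C=\{x:x_1\ge x_2^2+\dots+x_N^2\},\qquad Q=\{y:y_1+y_2^2+\dots+y_M^2\le1\}.$$
For small $s>0$, the point $se_1$ is interior to $C$, and its image is interior to $Q$. The recession cones of $C$ and $Q$ are $\mathbb R_+e_1$ and $-\mathbb R_+e_1$, so $\Gamma$ is bounded. Since $k\le10$, the infimum of the contraction factors is at most $25/36$, however ill-conditioned $A$ is. Theorem 3.3 also applies.

**Example 4.2** The metric on the range of $A$ is essential. Let $A=I$, and let $C=\mathbb Re$ and $Q$ be two lines through $0$ in the plane at an angle $\vartheta\in(0,\pi/2)$, with $\|e\|=1$. Here $k=0$, so the infimum of $q$ is zero. If instead we insist on $W=\gamma I$, then
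$$Te=\Big(1-\frac{\gamma\sin^2\vartheta}{\|e\|_G^2}\Big)e .$$
Admissibility gives $\|e\|_G^2\ge\gamma$. Thus $r\ge\cos^2\vartheta$ for every admissible $G$.

**Example 4.3** Boundedness cannot be dropped from Corollary 3.1. In $\mathbb R^3$, with $A=I$, put
$$u_j=(2/j,\,1,\,-1/j^2),\qquad v_j=(2/j,\,-1,\,-1/j^2),\qquad j\ge1 .$$
Let $C=\{x:\langle u_j,x\rangle\le1\ \forall j\}$ and $Q=\{x:\langle v_j,x\rangle\le1\ \forall j\}$. The origin is interior to both sets. For $p_j=(j,0,j^2)$,
$$\langle u_i,p_j\rangle=\langle v_i,p_j\rangle=1-(1-j/i)^2 .$$
So near $p_j$ each set coincides with its $j$th half-space. Since $u_j\to e_2$ and $v_j\to-e_2$, Proposition 2.4 gives $r(G,W)\ge1$ for every admissible pair.

## 5 Concluding remarks

In finite dimensions, with a bounded solution set and a linear error bound, the best fixed metrics remove every source of slow convergence except the dimension $k$ of $A(\Gamma)$. With admissible stepsizes, the remaining worst-case rate is exactly $(k/(k+2))^2$ for even $k$ and for $k\ge15$. We have not determined it for the seven odd values $k\le13$.

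Theorem 3.1 is an existence result. All our bounds count iterations, and projections in a modified metric may cost more than Euclidean ones. It would be useful to know whether Algorithm 3.2 remains superlinear under the error bound alone.
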